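# Approximation Algorithms for the Hard-Capacitated Facility Location Problem with Service Levels and Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study facility location when clients of $L$ service levels compete for hard capacities, each facility accepts an arbitrary set of levels, and at most $q$ units of demand may be rejected. Demands are splittable integers with sum $n$. For metric distances, we give a randomized polynomial-time $O(\log L+\log\log n)$-approximation that violates neither the capacities nor the outlier budget. The main ingredient concerns the classical capacitated facility location problem with arbitrary, non-metric costs. For $L$ clients with splittable demands, we obtain a randomized $O(\log L)$-approximation, whatever the demands, capacities, costs, and number of facilities. This matches the hardness of set cover up to a constant factor, and it removes the dependence on the input numbers from the greedy bounds that go back to Wolsey (1982). We also show that an $\alpha$-approximation with uniform penalties yields a $(1+\varepsilon)(2\alpha+1)$-approximation with outliers, on any class of capacitated instances that is closed under lowering demands.

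**Key words:** facility location; hard capacities; service levels; outliers; approximation algorithm

## 1 Introduction

In the Uncapacitated Facility Location Problem (UFLP), we open facilities and connect clients to them so as to minimize the opening and connection costs. For metric costs, the primal-dual method of Jain and Vazirani [1] gives a 3-approximation. Charikar et al. [2] extended it to two models in which clients may be rejected. With *penalties*, each rejection has a price. With *outliers*, the number of rejections is bounded.

Ravi and Sinha [3] considered clients that need different services. They obtained a ratio logarithmic in the number of services, and a constant ratio for the *priority* case, where the services are nested levels. Mahdian [4] improved the latter ratio to 3. Luo et al. [5], whose work is our starting point, introduced the Priority Facility Location Problem with Outliers (PFLPO) and gave a 3-approximation. Luo [6] recently lowered this to 1.853.

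In these models the levels never compete, because an open facility can serve any number of clients. Hard capacities are well understood when there is a single level and the costs are metric. Constant ratios follow from local search [7, 8] and from linear programming [9], and Dabas [10] obtained $60/11+\varepsilon$ with outliers. These analyses shortcut a chain of displaced clients by sending the first client to the last facility. With several levels, that facility may not accept that client.

The available tool is then the greedy algorithm for submodular covering, as used by Wolsey [11], Bar-Ilan et al. [12], and Chuzhoy and Naor [13]. Its ratio is logarithmic in the total demand or in the largest input number. For numbers written in binary, such a bound can be polynomial in the input length. For covering integer programs with explicit constraints and bounded variables, Kolliopoulos and Young [14] removed the dependence on the numbers by using the knapsack-cover inequalities of Carr et al. [15]. However, assigning $L$ clients to shared capacities involves $2^L$ Hall constraints, so their bound becomes $O(L)$. To our knowledge, no logarithmic ratio independent of the numbers was known, even when every connection cost is $0$ or $\infty$.

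We consider the Capacitated Facility Location Problem with Levels and Outliers (CFLPLO). It extends the PFLPO by hard capacities and by an arbitrary eligibility relation between facilities and levels. Demands are splittable integers with sum $n$, and may be written in binary. We prove three results.

1. Hard-capacitated facility location with $L$ clients and **arbitrary** connection costs has a randomized $O(\log L)$-approximation, with or without outliers (Theorem 2). Set cover on $L$ elements is a special case, and it is NP-hard to approximate within $(1-\varepsilon)\ln L$ [16]. The ratio is therefore optimal up to a constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
2. On any class of capacitated instances closed under lowering demands, an $\alpha$-approximation with uniform penalties gives a $(1+\varepsilon)(2\alpha+1)$-approximation with outliers (Theorem 3). Earlier general transfers require a Lagrangian guarantee [17], a guarantee relative to a linear program [18], or another special cost inequality [6, 10].
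3. The CFLPLO has a randomized $O(\log L+\log\log n)$-approximation (Theorem 4). On instances with $\log n\leqslant L^{O(1)}$, this matches the set cover hardness, which holds even without capacities or outliers. It does not improve the constant ratios known for the special cases above.

The main new ingredient is a property of transportation problems (Lemma 2). Suppose that several client sets are nearly tight and every two of them can nearly be served together. Then their union can nearly be served. This lets us find a natural demand scale for each client. A random sample of facilities pushes each client's unserved demand polynomially below its scale, and a second sample absorbs the remainder exactly.

The other tools are known. We use the round-or-cut method and knapsack-cover inequalities [9, 15], the inequalities of Wolsey [11], sampling followed by local repair [19], the random partitions of Calinescu et al. [20], and greedy augmentation [21]. Section 4 shares with Dabas [10] the gradual increase of a penalty and the grouping of alternating paths by their last facility. Its new step is to call the penalty algorithm only on the demand currently served.

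Section 2 defines the problems and proves two lemmas. Sections 3, 4, and 5 prove the three results in turn, and Section 6 concludes.

## 2 Preliminary

A capacitated instance has a set $\mathcal F$ of $m$ facilities and a set $C$ of clients. Facility $i$ has an opening cost $f_i\geqslant0$ and an integer capacity $u_i$. Client $j$ has an integer demand $D_j$, and $n=\sum_jD_j$. Serving one unit of $j$ at $i$ costs $c_{ij}\in[0,\infty]$, where $\infty$ forbids the connection. Given an integer $0\leqslant q<n$, the problem is

$$
\begin{aligned}
\min\ &\sum_i f_iy_i+\sum_{i,j}c_{ij}x_{ij},\\
\text{s.t. }&\sum_i x_{ij}+o_j=D_j,\quad\forall j\in C,\\
&\sum_jx_{ij}\leqslant u_iy_i,\quad\forall i\in\mathcal F,\\
&\sum_jo_j\leqslant q,\\
&y_i\in\{0,1\},\quad x_{ij},o_j\in\mathbb Z_{\geqslant0}.
\end{aligned}
$$

In the version with *uniform penalties*, the bound $q$ is replaced by an objective term $\Lambda\sum_jo_j$, where $\Lambda$ is part of the input.

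In the CFLPLO, facilities and clients lie in a metric $d$, and each client $j$ has a level $l(j)\in\{1,\ldots,L\}$. The costs have the form

$$c_{ij}=d(i,j)+e_{i,l(j)},$$

where the surcharges $e_{il}\in[0,\infty]$ are arbitrary. To obtain the PFLPO, take unit demands and one facility of capacity $n$ for each pair of a location and an opening level $s$. Its surcharge is $0$ for $l\leqslant s$ and $\infty$ otherwise. As in the integer program of Ref. [5], facilities at the same location may be opened independently.

We write $f(S)$, $u(S)$, and $D(X)$ for sums over sets. Logarithms inside $O(\cdot)$ are taken to be at least 1. A *randomized approximation* runs in polynomial time and achieves its ratio with probability at least $1/2$, which repetition amplifies.

Infeasibility and the case $\mathrm{OPT}=0$ are detected by maximum flow. Otherwise, we try a geometric sequence of values $B$ and keep the cheapest feasible output. It thus suffices to analyze a guess with $\mathrm{OPT}\leqslant B\leqslant(1+\varepsilon)\mathrm{OPT}$.

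A *transportation instance* consists of demands, capacities, and connection costs. For $S\subseteq\mathcal F$, let $W(S)$ be the minimum connection cost of serving all demand from $S$, or $\infty$ if this is impossible. Fractional assignments give the same minimum. In proofs, we view an integral assignment as a matching between demand *units* and capacity *slots*. The algorithms only compute flows.

The first lemma is classical [22].

**Lemma 1** If $W(S)<\infty$, then every $T\subseteq\mathcal F$ satisfies

$$W(S)-W(S\cup T)\leqslant\sum_{i\in T}\big(W(S)-W(S\cup\{i\})\big).$$

**Proof** Take optimal matchings for $S$ and $S\cup T$. Each component of their symmetric difference is a cycle or a path between two slots, and it contains at most one slot unused by the first matching. For $i\in T\setminus S$, group the components in which this slot belongs to $i$. Switching that group in the first matching gives an assignment to $S\cup\{i\}$, so it saves at most $W(S)-W(S\cup\{i\})$. Switching the ungrouped components gives an assignment to $S$, so it saves at most zero. Summing these bounds proves the lemma. ■

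For a client set $X$ and $r>0$, let $N_r(X)=\{i:c_{ij}\leqslant r\text{ for some }j\in X\}$. Let $\mathrm{def}_r(S,X)$ be the least demand left unserved when $X$ alone is assigned to $S$ through connections of cost at most $r$. This quantity is nondecreasing in $X$. Define

$$\mathrm{slack}_r(S,X)=u(S\cap N_r(X))-D(X),$$

and note that $\mathrm{slack}_r(S,X)\geqslant-\mathrm{def}_r(S,X)$.

**Lemma 2** Fix $S$ and $r$, and omit them from the notation. For any client sets $X_1,\ldots,X_k$,

$$\mathrm{def}\Big(\bigcup_aX_a\Big)\leqslant\sum_{a=1}^k\sum_{a'=1}^k\mathrm{def}(X_a\cup X_{a'})+(k-1)\sum_{a=1}^k\mathrm{slack}(X_a).$$

**Proof** Put $N_a=S\cap N_r(X_a)$, and let $x^a$ be an assignment of $X_a$ attaining $\mathrm{def}(X_a)$. For $a'<a$, let $\varphi_{aa'}$ be the amount that $x^a$ sends from $X_a\setminus X_{a'}$ to $N_{a'}$. This amount lies in $N_a\cap N_{a'}$. So does everything that $x^a$ sends from $X_a\cap X_{a'}$, which is at least $D(X_a\cap X_{a'})-\mathrm{def}(X_a)$. By inclusion and exclusion,

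$$
\begin{aligned}
\varphi_{aa'}&\leqslant u(N_a\cap N_{a'})-D(X_a\cap X_{a'})+\mathrm{def}(X_a)\\
&=\mathrm{slack}(X_a)+\mathrm{slack}(X_{a'})-\mathrm{slack}(X_a\cup X_{a'})+\mathrm{def}(X_a)\\
&\leqslant\mathrm{slack}(X_a)+\mathrm{slack}(X_{a'})+2\,\mathrm{def}(X_a\cup X_{a'}).
\end{aligned}
$$

Assign each client according to $x^a$ for the first $X_a$ that contains it, and discard whatever it sends to $\bigcup_{a'<a}N_{a'}$. A facility then receives demand only from $x^a$ for the first $N_a$ that contains it, so the capacities hold. At most $\sum_a\mathrm{def}(X_a)+\sum_{a'<a}\varphi_{aa'}$ units are unserved, which gives the bound. ■

## 3 Approximation Algorithm for Arbitrary Costs

Section 5 needs a more general problem, so we solve that one. We are given a family $\mathcal V$ of transportation instances on a common facility set $\mathcal F$. Each instance $v$ has at most $L$ clients and its own demands, capacities, and cost function $W_v$. Let $\mathcal F_v$ contain the facilities with a finite connection cost in $v$. Each facility belongs to at most $H$ of the sets $\mathcal F_v$. The objective is to minimize $f(S)+\sum_vW_v(S)$. Put

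$$K=\lceil16\ln(8LH)\rceil.$$

### 3.1 Description of the algorithm

We first describe a rounding attempt for one transportation instance, with total demand $n\geqslant1$. Fix a vector $y\in[0,1]^{\mathcal F}$ and a budget $b>0$, and let $A=\{i:y_i>1/32\}$.

**Certificates.** A set $T\subseteq\mathcal F$ is *good* if $W(T)\leqslant b$. A *certificate* is a vector $\gamma\geqslant0$ such that $\gamma(T)\geqslant1$ for every good $T$, while $\gamma\cdot y<1/2$.

For $E\subseteq\mathcal F$ and $\beta>0$, let $\gamma[E,\beta]$ be the vector with entries $\min\{1,u_i/\beta\}$ on $E$ and $0$ elsewhere. Put $\mu(E,\beta)=\gamma[E,\beta]\cdot y$. Clearly,

$$u(T\cap E)\geqslant\beta\quad\Longrightarrow\quad\gamma[E,\beta](T)\geqslant1.\tag{1}$$

**States.** A *scale* is a number $2^kb/n$ with integer $k\geqslant0$. In this section, sums over $r$ range over scales. A client set $X$ is a *trap at scale $r$* if

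$$\mathrm{slack}_r(A,X)\leqslant b/r\quad\text{and}\quad\mu(N_r(X)\setminus A,\ b/r)<1/4.\tag{2}$$

Both left-hand sides in Formula (2) are nondecreasing in $r$.

A *state* gives each client $a$ a scale $p_a$. If $p_a>b/n$, it also records a trap $X_a\ni a$ at scale $p_a/2$. The initial state has $p_a=b/n$ for every $a$. Given a state, let $G(S)$ be the minimum cost of assigning demand to $S$ when each unserved unit of $a$ costs $4L^3p_a$. These penalties can be represented by auxiliary facilities that are always open, so Lemma 1 applies to $G$.

**Samples.** A *draw* produces facility $i$ with probability $y_i/m$, and nothing with the remaining probability. A *sample* consists of two batches, each of $Km$ independent draws.

---

**Algorithm 1 Rounding attempt**

**Input:** A transportation instance, $y$, $b$, a state, and a sample.

**Output:** A certificate, a new trap, *success*, or *failure*.

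**Phase 1: Pair test.** Consider all clients $a,a'$, possibly equal, with $p_a,p_{a'}>b/n$. Put $Y=X_a\cup X_{a'}$ and $s=\min\{p_a,p_{a'}\}/2$. If

$$\sum_{r\leqslant s}r\cdot\mathrm{def}_r(A,Y)>4b,$$

return the certificate $\gamma[N_s(Y)\setminus A,\ b/s]$.

**Phase 2: Reduction.** Set $S:=A$, and add the draws of the first batch to $S$ one at a time. Before each draw, if $G(S)>2b$, compute

$$\gamma_i=\min\Big\{1,\ \frac{G(S)-G(S\cup\{i\})}{G(S)-b}\Big\},\quad i\in\mathcal F,$$

and return the certificate $\gamma$ if $\gamma\cdot y<1/2$. If $G(S)>2b$ after the batch, return *failure*.

**Phase 3: Completion.** Take an integral assignment $x$ attaining $G(S)$. Let $\ell_a$ be the unserved demand of $a$. For each $a$ with $\ell_a>0$, put $r=p_a$, $\beta=b/r$, and $t=\beta/(2L^2)$, and perform the following steps.

- **Step 3.1:** Form a digraph on the clients, with an arc $j\to j'$ if $x$ assigns at least $t$ units of $j'$ to $N_r(\{j\})$. Let $X$ be the set reachable from $a$, including $a$.
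- **Step 3.2:** If some $j\in X$ has at least $t$ unused capacity in $S\cap N_r(\{j\})$, go to the next $a$.
- **Step 3.3:** If $\mu(N_r(X)\setminus S,\beta)\geqslant1/8$, go to the next $a$.
- **Step 3.4:** Put $U=u((S\setminus A)\cap N_r(X))$. If $U\leqslant4\beta$, return $X$ as a new trap for $a$. Otherwise, return the certificate $\gamma[N_r(X)\setminus A,\ U/2]$.

Finally, let $S'$ be $S$ together with the second batch. Return *success* if $W(S')\leqslant2b$, and *failure* otherwise.

---

Given $B>0$, let $P$ be the convex hull of the points $(\mathbf 1_S,(W_v(S))_{v\in\mathcal V})$ with $f(S)+\sum_vW_v(S)\leqslant B$. Its vertices have polynomial encoding length. For such a polytope, the ellipsoid method finds a point or proves emptiness in polynomial time, given a separation oracle [23, Theorem 6.4.1]. Algorithm 2 answers each query either by separating it from $P$ or by stopping with a solution.

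---

**Algorithm 2 Round or cut**

**Input:** The family $\mathcal V$, the bound $B$, and a query $(y,z)$.

**Output:** An inequality separating $(y,z)$ from $P$, or a facility set.

**Step 1:** Check $y\in[0,1]^{\mathcal F}$, $z\geqslant0$, and $f\cdot y+\sum_vz_v\leqslant B$. Return a violated inequality if there is one. Otherwise, give each instance $v$ the budget $b_v=2z_v+B/|\mathcal V|$ and the initial state.

**Step 2:** Generate fresh independent samples $R_1,R_2,\ldots$ as needed, shared by all instances. For each $v$, run Algorithm 1 on these samples in turn, until the first index $k_v$ whose outcome is not *failure*.

**Step 3:** If some $v$ returned a certificate $\gamma$, return the inequality $\gamma\cdot y'+z'_v/b_v\geqslant1$ in the variables $(y',z')$.

**Step 4:** If some $v$ returned a trap $X$ for a client $a$, set $X_a:=X$ and $p_a:=2p_a$ in its state, and go to Step 2.

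**Step 5:** Put $R=\bigcup_v(R_{k_v}\cap\mathcal F_v)$. If $f(R)\leqslant8KB$, return $A\cup R$. Otherwise, go to Step 2.

---

### 3.2 Analysis of the algorithm

**Lemma 3** Every vector returned by Algorithm 1 is a certificate. Every set returned for a client $a$ is a trap at scale $p_a$.

**Proof** Let $T$ be any good set.

*Phase 1.* In an optimal assignment to $T$, at least $\mathrm{def}_r(T,Y)$ units cost more than $r$. The scales below a cost $c$ sum to at most $2c$. Hence $\sum_rr\cdot\mathrm{def}_r(T,Y)\leqslant2b$. Put $E=N_s(Y)\setminus A$. For $r\leqslant s$,

$$\mathrm{def}_r(A,Y)\leqslant\mathrm{def}_r(T,Y)+u(T\cap E).$$

Multiplying by $r$ and summing gives $4b<2b+2s\cdot u(T\cap E)$, so Formula (1) applies with $\beta=b/s$. By Formula (2) and monotonicity, each of the two traps contributes less than $1/4$ to $\mu(E,b/s)$.

*Phase 2.* We have $G(S\cup T)\leqslant W(T)\leqslant b$. Lemma 1 therefore gives $\gamma(T)\geqslant1$.

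*Phase 3.* Suppose that Step 3.4 is reached. No arc leaves $X$, and Step 3.2 did not apply. Thus the capacity of $S\cap N_r(X)$ that is unused, or is used by clients outside $X$, is at most $|X|(L-|X|+1)t\leqslant\beta$. It follows that

$$u(A\cap N_r(X))+U\leqslant D(X)+\beta.\tag{3}$$

- **Case 1.** $U\leqslant4\beta$. Formula (3) gives $\mathrm{slack}_r(A,X)\leqslant\beta$. Since $y_i\leqslant1/32$ outside $A$ and Step 3.3 did not apply,
$$\mu(N_r(X)\setminus A,\beta)<\frac{U}{32\beta}+\frac18\leqslant\frac14.$$
So $X$ is a trap at scale $r=p_a$.
- **Case 2.** $U>4\beta$. An optimal assignment to $T$ serves at most $b/r=\beta$ units at a cost above $r$. Hence $u(T\cap N_r(X))\geqslant D(X)-\beta$. With Formula (3), this gives
$$u\big((T\setminus A)\cap N_r(X)\big)\geqslant U-2\beta\geqslant U/2,$$
so Formula (1) applies. Also, $U/2\geqslant\beta$ gives $\mu(N_r(X)\setminus A,U/2)<2/32+1/8<1/2$. ■

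The next lemma removes the dependence on the input numbers. However large the scales $p_a$ become, Phase 2 starts within a factor $O(L^6)$ of its target.

**Lemma 4** If Phase 1 returns no certificate, then $G(A)\leqslant52L^6b$.

**Proof** For a scale $r$, let $Z_r=\{a:p_a>r\}$. The traps $X_a$ with $a\in Z_r$ cover $Z_r$ and satisfy $\mathrm{slack}_r(A,X_a)\leqslant2b/p_a$. Apply Lemma 2 to them, multiply by $r$, and sum over all scales. Every ordered pair passed Phase 1, so it contributes at most $4b$. Therefore,

$$\sum_rr\cdot\mathrm{def}_r(A,Z_r)\leqslant4L^2b+L\sum_a\frac{2b}{p_a}\sum_{r<p_a}r\leqslant6L^2b.\tag{4}$$

Give each client $a$ a private auxiliary facility with unlimited capacity and unit cost $p_a$. With $A$ and these facilities, a maximum assignment through connections of cost at most $r$ leaves exactly $\mathrm{def}_r(A,Z_r)$ units unserved. This number is zero once $r\geqslant\max_ap_a$.

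Start with a maximum assignment at scale $b/n$, which costs at most $b$. Pass from scale $r$ to scale $2r$ by augmenting along simple paths. At most $\mathrm{def}_r(A,Z_r)$ units are added. Each creates at most $L$ new unit connections, of cost at most $2r$ each. By Formula (4), the final assignment costs at most $b+12L^3b\leqslant13L^3b$. Multiplying the auxiliary costs by $4L^3$ proves the lemma. ■

**Lemma 5** For every state, Algorithm 1 returns *failure* with probability at most $1/(2H)$.

**Proof** We may assume that Phase 1 returns no certificate.

*Failure in Phase 2.* After $k$ draws, let $Q_k=G(S)-b$ if $G(S)>2b$ and no certificate has been returned. Otherwise, let $Q_k=0$. If the next draw takes place with $Q_k>0$, then $\gamma\cdot y\geqslant1/2$, and drawing $i$ gives $Q_{k+1}\leqslant(1-\gamma_i)Q_k$. Thus

$$\mathbb E[Q_{k+1}]\leqslant\Big(1-\frac1{2m}\Big)\mathbb E[Q_k].$$

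Failure requires $Q_{Km}>b$. By Lemma 4 and Markov's inequality, its probability is at most $52L^6\mathrm e^{-K/2}\leqslant1/(4H)$.

*Failure in Phase 3.* Condition on a first batch for which the algorithm reaches its final test. Consider a client $a$ that passed by Step 3.3. Put $\omega=\gamma[N_r(X)\setminus S,\beta]$. During the second batch, let $J$ be the set of facilities drawn so far, and let $\rho=\max\{0,1-\omega(J)\}$. While $\rho>0$,

$$\sum_{i\notin J}y_i\omega_i\geqslant\frac18-\frac1{32}\geqslant\frac1{16}.$$

Drawing $i\notin J$ lowers $\rho$ by $\min\{\rho,\omega_i\}\geqslant\rho\,\omega_i$. Hence the final value satisfies $\mathbb E[\rho]\leqslant\mathrm e^{-K/16}$.

Except with probability $2\mathrm e^{-K/16}$, the second batch therefore adds capacity at least $\beta/2$ in $N_r(X)\setminus S$. Some $j\in X$ then has at least $\beta/(2L)\geqslant t$ unused capacity in $S'\cap N_r(\{j\})$. By a union bound, except with probability $2L\mathrm e^{-K/16}\leqslant1/(4H)$, every $a$ with $\ell_a>0$ reaches such a client $j$ in its digraph. We show that $W(S')\leqslant2b$ in this event.

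Since $4L^3p_a\ell_a\leqslant G(S)\leqslant2b$, we have $L\ell_a\leqslant t$. Take a simple path $a=j_1,\ldots,j_k=j$. For each arc $j_s\to j_{s+1}$, remove $L\ell_a$ units of $j_{s+1}$ from $N_r(\{j_s\})$ and give their slots to $j_s$. Then give $j_k$ that many unused slots in $S'\cap N_r(\{j_k\})$. The resulting vector $x^a$ has the following properties.

- It is nonnegative and respects all capacities.
- It assigns $L\ell_a$ more units to $a$ than $x$ does, and the same amount as $x$ to every other client.
- Its connection cost exceeds that of $x$ by at most $L^2\ell_ap_a$.

The vector $x+\frac1L\sum_{a:\ell_a>0}(x^a-x)$ is a convex combination of $x$ and the vectors $x^a$, so it respects the capacities. It meets every demand exactly. Its cost is at most $c\cdot x+L\sum_a\ell_ap_a\leqslant G(S)\leqslant2b$. ■

**Theorem 1** Given $\mathcal V$ and $B>0$, one can in expected polynomial time either conclude correctly that $f(S)+\sum_vW_v(S)>B$ for every $S$, or find a set $S$ with

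$$f(S)\leqslant(32+8K)B\quad\text{and}\quad\sum_vW_v(S)\leqslant6B.$$

**Proof** The inequality in Step 3 of Algorithm 2 holds at every vertex of $P$. Indeed, either $W_v(S)\leqslant b_v$, in which case $\gamma(S)\geqslant1$, or $W_v(S)/b_v>1$. The query violates it, because $\gamma\cdot y<1/2$ and $z_v/b_v<1/2$. Its encoding length is polynomial in those of the input and the query.

By Lemma 3, Step 4 maintains valid states. A trap for $a$ is returned only if $\ell_a\geqslant1$, which forces $p_a\leqslant b_v/2$. The number of times $p_a$ is doubled is thus at most the binary logarithm of the total demand of its instance. So Step 4 restarts only polynomially many times per query.

Now consider one execution of Step 2. Lemma 5 gives $\mathbb E[k_v]\leqslant2$. Define $R$ as in Step 5, whatever the outcomes are. A facility $i$ belongs to $R_k$ with probability at most $2Ky_i$. For $k\geqslant2$, it enters $R$ through $R_k$ only if one of its at most $H$ instances failed on all of $R_1,\ldots,R_{k-1}$. That event is independent of $R_k$. Hence

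$$\Pr[i\in R]\leqslant2Ky_i\Big(1+\sum_{k\geqslant2}H(2H)^{-(k-1)}\Big)\leqslant4Ky_i.$$

Thus $\mathbb E[f(R)]\leqslant4KB$, and an execution of Step 2 leads to a restart from Step 5 with probability at most $1/2$. So Algorithm 2 takes expected polynomial time.

If it returns $A\cup R$, then $f(A)\leqslant32B$ and $f(R)\leqslant8KB$. Every instance succeeded, so $\sum_vW_v(A\cup R)\leqslant2\sum_vb_v\leqslant6B$.

Run the ellipsoid method with Algorithm 2, and stop as soon as a set is returned. If the method finds a point of $P$, query that point as well. It cannot be separated, so a set is returned. In the remaining case, the method proves that $P$ is empty. ■

**Theorem 2** Hard-capacitated facility location with $L$ clients, splittable integer demands, and arbitrary connection costs has a randomized $O(\log L)$-approximation, with or without outliers.

**Proof** Represent the outliers by a facility of capacity $q$ with zero opening and connection costs. Apply Theorem 1 to this single instance, with $H=1$. ■

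## 4 From Penalties to Outliers

Let $\mathcal A$ be an $\alpha$-approximation algorithm for uniform penalties on a class of capacitated instances closed under lowering demands. The connection costs are arbitrary.

### 4.1 Description of the algorithm

Put $N=n-q$, and let $|x|$ be the number of units served by a partial assignment $x$. Define

$$\Phi_\Lambda(S)=f(S)+\min\{c\cdot x+\Lambda(N-|x|):\ x\text{ assigns to }S,\ |x|\leqslant N\}.$$

Minimum-cost flow gives an integral minimizer, which we denote by $x_S$. An *extension* of $S$ is either $S$ itself or a set $S\cup\{i\}$ with $f_i\leqslant B$.

---

**Algorithm 3 Outlier algorithm**

**Input:** An instance with outliers, a guess $B$, and $\varepsilon>0$.

**Output:** A solution serving $N$ units, or a rejection of the guess.

**Step 1:** Set $S:=\varnothing$ and $\Lambda:=B/N$.

**Step 2:** While some extension of $S$ has a smaller value of $\Phi_\Lambda$, replace $S$ by it.

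**Step 3:** If some extension $S'$ of $S$ has $|x_{S'}|=N$, return $(S',x_{S'})$. Otherwise, if $\Lambda>2\alpha(1+\varepsilon)B$, reject the guess.

**Step 4:** Lower the demands to the amounts served by $x_S$. Run $\mathcal A$ on this instance with penalty $\Lambda$, and replace $S$ by the set that it opens. Restore the demands, set $\Lambda:=(1+\varepsilon)\Lambda$, and go to Step 2.

---

### 4.2 Analysis of the algorithm

**Lemma 6** If $B\geqslant\mathrm{OPT}$, then the set opened by $\mathcal A$ in Step 4 has $\Phi_\Lambda\leqslant2\alpha B$, for the penalty $\Lambda$ used in that call.

**Proof** Let $S$ be the set before the call, and let $\sigma$ be the matching of $x_S$. For every extension $S'$, the constraint $|x|\leqslant N$ is slack at $x_{S'}$. By convexity, $x_{S'}$ remains optimal when this constraint is dropped. Since Step 2 has ended, we obtain two facts.

- No assignment to $S$ has a smaller value of $c\cdot x-\Lambda|x|$ than $\sigma$.
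- If $f_i\leqslant B$, no assignment to $S\cup\{i\}$ improves on that value by more than $f_i$.

Let $(S^*,\sigma^*)$ be an optimal solution serving exactly $N$ units. In the symmetric difference of $\sigma$ and $\sigma^*$, let $\mathcal P$ consist of the paths that start at a unit unserved by $\sigma$. Such a path ends either at a unit unserved by $\sigma^*$ or at a slot unused by $\sigma$. Let $k$ be the number of paths of the second kind.

For each $i\in S^*\setminus S$, group the paths of $\mathcal P$ that end at a slot of $i$. Switching this group in $\sigma$ gives an assignment to $S\cup\{i\}$. Switching all ungrouped paths of $\mathcal P$ gives an assignment to $S$. The two facts yield

$$\Lambda k+c(\sigma\cap\mathcal P)-c(\sigma^*\cap\mathcal P)\leqslant f(S^*).\tag{5}$$

Now switch all paths of $\mathcal P$ in $\sigma^*$, and call the result $\tau$. Every slot on these paths is used by $\sigma^*$, so $\tau$ uses only facilities of $S^*$. It serves $N-k$ units, all of which are served by $\sigma$. By Formula (5),

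$$f(S^*)+c(\tau)+\Lambda(N-|\tau|)\leqslant2f(S^*)+c(\sigma^*)\leqslant2B.$$

The instance given to $\mathcal A$ has total demand $|\sigma|<N$. Its optimum is therefore at most $2B-\Lambda(N-|\sigma|)$. The new set has

$$\Phi_\Lambda\leqslant\alpha\big(2B-\Lambda(N-|\sigma|)\big)+\Lambda(N-|\sigma|)\leqslant2\alpha B.\quad■$$

**Theorem 3** Suppose that a class of capacitated instances is closed under lowering demands and has an $\alpha$-approximation for uniform penalties. Then, for every fixed $\varepsilon>0$, it has a $(1+\varepsilon)(2\alpha+1)$-approximation with outliers. The reduction is deterministic.

**Proof** Step 2 makes at most $m$ additions, and $\Lambda$ is increased $O(\varepsilon^{-1}\log(\alpha N))$ times. So the running time is polynomial.

Let $B\geqslant\mathrm{OPT}$. Initially $\Phi_\Lambda(S)=B$. Step 2 only lowers this value, and increasing $\Lambda$ multiplies it by at most $1+\varepsilon$. By Lemma 6, we always have $\Phi_\Lambda(S)\leqslant2\alpha(1+\varepsilon)B$.

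If $\Lambda$ exceeds this bound, then $|x_S|=N$, so the guess is never rejected. The output costs

$$\Phi_\Lambda(S')\leqslant\Phi_\Lambda(S)+B\leqslant(1+\varepsilon)(2\alpha+1)B.$$

Taking $B\leqslant(1+\varepsilon)\mathrm{OPT}$ and rescaling $\varepsilon$ completes the proof. ■

If $\mathcal A$ is randomized, we repeat each call often enough that all calls meet the ratio with high probability.

## 5 Approximation Algorithm for the CFLPLO

### 5.1 Description of the algorithm

We first treat $q=0$, and discard clients with zero demand. Put $\kappa=1+\lceil\log_2n\rceil$, and let $h$ be the least positive integer with $2^h>192(h+1)\kappa n$. Define

$$\Gamma=16(h+1)\kappa\quad\text{and}\quad r_k=2^kB/n\quad(0\leqslant k\leqslant h).$$

Then $h=O(\log n)$, $\Gamma=O(\log^2n)$, and $r_h>12\Gamma B$. Below, $W$ refers to the true connection costs.

---

**Algorithm 4 Metric algorithm**

**Input:** A CFLPLO instance with $q=0$, and a guess $B$.

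**Output:** A facility set, or *failure*.

**Step 1: Partition.** Independently for each $k$, choose a uniform radius in $[r_k/4,r_k/2]$ and a random order of the clients. Each point joins the cluster of the first client within that radius, or forms a singleton if there is none. Let $\Pi_k$ be the common refinement of the partitions drawn for $k,\ldots,h$.

**Step 2: Aggregate.** For each $k$ and each part of $\Pi_k$ that contains a client, create a transportation instance. It has one client for each level $l$, whose demand is the total demand of level $l$ in the part. A facility $i$ in the part keeps its capacity, and serves level $l$ at cost $0$ if $e_{il}\leqslant r_k$. All other connections to original facilities are forbidden. Add a private auxiliary facility with opening cost $0$, capacity $n$, and unit cost $r_k/\Gamma$ for every level.

**Step 3: Cover.** Apply Theorem 1 to this family, with $H=h+1$ and bound $2B$. If no set is found, return *failure*. Otherwise, let $S$ consist of the original facilities in the set found.

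**Step 4: Augment.** While $W(S)>2B$, add a facility $i\notin S$ with $f_i\leqslant B$ and

$$W(S)-W(S\cup\{i\})\geqslant\frac{f_i}{B}\big(W(S)-B\big).$$

If there is none, return *failure*. When the loop ends, return $S$.

---

### 5.2 Analysis of the algorithm

Let $\Delta_k(S)$ be the total demand left unserved by maximum assignments to $S$ in the instances of $\Pi_k$, without the auxiliary facilities. With all auxiliary facilities open, the sum of the functions $W_v$ equals $\sum_kr_k\Delta_k(S)/\Gamma$.

**Lemma 7** If $B\geqslant\mathrm{OPT}$, then Step 3 finds a set with probability at least $1/2$.

**Proof** We recall the calculation of Ref. [20]. Fix a facility $i$ and a client $j$, and rank the clients by their distance to $\{i,j\}$. If the partition drawn for $k$ separates the pair, then the first client to capture either point captures exactly one of them. For the client of rank $s$ to do so, the radius must lie in an interval of length at most $d(i,j)$, and that client must precede the $s-1$ closer ones. Summing over $s\leqslant n$ bounds the probability by $4\kappa d(i,j)/r_k$. So $\Pi_k$ separates the pair with probability at most $8\kappa d(i,j)/r_k$.

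Let $S^*$ be optimal. One of its connections $(i,j)$ is unavailable in $\Pi_k$ only if the pair is separated or $e_{i,l(j)}>r_k$. This happens with probability at most $8\kappa c_{ij}/r_k$. Therefore,

$$\mathbb E\Big[\sum_kr_k\Delta_k(S^*)\Big]\leqslant8(h+1)\kappa B=\Gamma B/2.$$

With probability at least $1/2$, the set $S^*$ together with the auxiliary facilities has objective value at most $2B$. Theorem 1 then finds a set. ■

**Lemma 8** Any set $S$ found in Step 3 satisfies $f(S)=O(\log(Lh))B$ and $W(S)\leqslant50L\Gamma B$.

**Proof** Theorem 1 gives the first bound, and also $\sum_kr_k\Delta_k(S)\leqslant12\Gamma B$. Since $r_h>12\Gamma B$, the integer $\Delta_h(S)$ is zero.

The parts of $\Pi_k$ have diameter at most $r_k$. So every connection allowed in $\Pi_k$ has true cost at most $2r_k$, and it remains allowed in $\Pi_{k+1}$. Start with maximum assignments in $\Pi_0$, whose true cost is at most $2r_0n=2B$.

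Pass from $\Pi_k$ to $\Pi_{k+1}$ by augmenting along simple paths in the aggregated instances. At most $\Delta_k(S)$ units are added. Each path visits a level at most once, so each added unit creates at most $L$ new unit connections. The final assignment serves all demand, and

$$W(S)\leqslant2B+\sum_{k<h}2Lr_{k+1}\Delta_k(S)\leqslant2B+48L\Gamma B\leqslant50L\Gamma B.\quad■$$

**Theorem 4** The CFLPLO with $L$ levels and splittable integer demands of sum $n$ has a randomized $O(\log L+\log\log n)$-approximation. The capacities and the outlier budget are respected exactly.

**Proof** First let $q=0$ and $B\geqslant\mathrm{OPT}$. By Lemma 1, the individual savings of the facilities in $S^*$ sum to at least $W(S)-B$. Their opening costs sum to at most $B$. Hence Step 4 always finds a facility.

Adding facility $i$ multiplies $W(S)-B$ by at most $\mathrm e^{-f_i/B}$. This quantity starts at no more than $50L\Gamma B$, and it exceeds $B$ before the last addition. Step 4 thus spends at most $B\ln(50L\Gamma)+B$. By Lemmas 7 and 8, with probability at least $1/2$ the total cost is $O(\log L+\log\log n)B$.

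Next, consider a uniform penalty $\Lambda$. Truncate all distances at $2\Lambda$, and add a facility at distance $\Lambda$ from every point. Give it capacity $n$, zero opening cost, and zero surcharges. This is a CFLPLO instance with $q=0$. Rejections correspond to connections to the new facility, and any connection whose distance was truncated can be replaced by a rejection at no greater cost. The penalty version therefore has the same ratio.

Finally, lowering demands preserves the form of the costs and increases neither $L$ nor $n$. Applying Theorem 3 completes the proof. ■

## 6 Conclusion

With splittable demands and arbitrary costs, hard capacities and outliers leave the approximability of facility location at $\Theta(\log L)$ for $L$ clients, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In a metric, the number of service levels can replace the number of clients, at the price of an additive $O(\log\log n)$ term. We do not know whether that term can be removed. Our results also do not cover the variant in which at most one of several capacitated facilities may be opened at each location.
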